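\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathcal{P}(X)}

\title{Bounded Foresight Equilibrium with Compact States and Continuous Policies: A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $N$-Bounded Foresight Equilibrium ($N$-BFE), heterogeneous agents who face aggregate shocks forecast the distribution of individual states $N$ periods ahead and treat it as fixed afterwards. Islah and Light proved that an $N$-BFE exists when there are finitely many aggregate states, the individual state space is compact, the primitives are continuous, and an optimal policy can be chosen continuously in the state and the forecast. Their proof combines the Schauder--Tychonoff theorem with Serfozo's theorem on integrals with varying measures. This paper gives a short proof, under the same assumptions, that uses neither result. We follow one agent whose shocks are drawn once and for all, and round her state to a finite grid. Brouwer's theorem gives a forecast that is correct up to rounding, and any limit point of such forecasts as the grid is refined is an equilibrium. We also show that the existence theorem implies Brouwer's theorem, and that it fails if the policy is only required to be continuous in the individual state.
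\end{abstract}

\section{Introduction}

In a large dynamic economy, agents base their decisions on a forecast of the distribution of individual states, and those decisions determine how the distribution evolves. With aggregate shocks, as in \cite{KS}, a separate forecast is needed for each history of shocks. To keep this problem manageable, \cite{IL} introduced the $N$-Bounded Foresight Equilibrium ($N$-BFE), in which the forecast has to be right only for $N$ periods. Their main theorem states that an $N$-BFE exists if the aggregate states are finite in number, the individual state space is compact, the primitives are continuous, and the optimal policy correspondence has a continuous selection.

Their proof, which is the only earlier one we know, moves each forecast distribution one period forward. The forecast then enters the resulting integral twice, through the policy and as the integrating measure. Continuity of this operator is obtained from a theorem of \cite{Serfozo} on integrals in which both the integrand and the measure vary. A fixed point is obtained from the Schauder--Tychonoff theorem in a locally convex space of measures.

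This paper proves the same theorem by a more elementary argument, based on two observations. First, the integrating measure does not have to vary. Draw one agent's initial state and idiosyncratic shocks in advance. Her state at any later history is a composition of continuous functions of the forecast, and a forecast is an equilibrium if it equals the law of that state at each history in the foresight window. Only dominated convergence is then needed. Second, the fixed point can be found in finite dimensions. Rounding the agent's state to a finite grid produces a continuous map from histograms to histograms, to which Brouwer's theorem applies. The rounded state is never fed back into the dynamics, so there is no accumulation of errors to control, and a one-line estimate lets us pass to the limit.

The whole proof takes less than a page. Its tools are dominated convergence, Brouwer's theorem, and the weak compactness of the set of probability measures on a compact space. The first two are elementary special cases of the two theorems they replace, and the original proof uses the third as well. A reader who is willing to quote Schauder--Tychonoff needs only the first of our three steps.

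The devices we combine are known. Mapping a conjectured flow of distributions to the law of the resulting state process is standard for McKean--Vlasov equations \citep{Sznitman}, and \cite{DT} use dominated convergence with Schauder's theorem in one-period mean field games. Our rounding weights come from the classical proof of Schauder's theorem \citep{Schauder,LS}; we apply them in the state space, so no linear topology on measures is required. Macroeconomists know such rounding as the histogram method of \cite{Young}. The closest argument we know is that of \cite{CS}, who prove existence for nonlinear Fokker--Planck equations by interpolating onto a lattice and passing to the limit. They round at each time step and solve the discrete problem with Schauder's theorem. \cite{CCS} solve a Lagrangian scheme for first-order mean field games with Brouwer's theorem, which is also the usual tool when the state space is finite \citep{GMS,HSY}. Other related existence results are those of \cite{JR} and \cite{BB}, who work with joint distributions of states and actions, and of \cite{LW}, who treat stationary equilibria.

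Section~\ref{Sec:illustration} illustrates the argument in a savings economy. Section~\ref{Sec:model} states the model and the theorem, and Section~\ref{Sec:examples} gives two examples that show what the theorem requires. The proofs of the results in Section~\ref{Sec:model} are in the Appendix.

\section{Rounding in a Savings Economy}\label{Sec:illustration}

Suppose that there are no shocks, $N=1$, and wealth lies in $[0,1]$. An agent with wealth $x$ who expects next period's wealth distribution to be $s$ saves $g(x,s)$, where $g$ is continuous. Let $\xi$ be the current wealth of a randomly chosen agent. The forecast $s$ is an equilibrium if it is the law of $g(\xi,s)$.

Consider forecasts that are histograms on $\{0,1/n,\ldots,1\}$. Given such a forecast, assign each agent to the two grid points next to her savings, with the weights of linear interpolation. The resulting histogram depends continuously on the forecast, so by Brouwer's theorem some histogram $s^n$ reproduces itself. No agent was moved by more than $1/n$, so any limit point $s$ of the sequence $s^n$ is the law of $g(\xi,s)$. The general proof is this argument, with $g(\xi,s)$ replaced by the agent's state at each history of aggregate shocks.

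\section{Model}\label{Sec:model}

The model is that of \cite{IL}, with histories written as subscripts.

\textit{States.} Time is discrete and there is a unit mass of agents. Individual states lie in a metric space $(X,d)$. A \emph{population state} is an element of $\PX$, the set of Borel probability measures on $X$ with the weak topology. The aggregate state is a Markov chain on a finite set $Z$ with transition matrix $P$.

\textit{Actions.} An agent in state $x$ picks an action from a nonempty set $\Gamma(x)\subseteq A\subseteq\mathbb{R}^m$.

\textit{States' dynamics.} If she picks $a$ when the population state is $\nu$, and the next aggregate state is $z$, she moves to $w(x,z,a,\nu,\zeta)\in X$. The idiosyncratic shocks $\zeta$ have law $q$ on a compact metric space $E$. They are independent of each other and of the aggregate states.

\textit{Payoff.} When the current aggregate state is $z$, her payoff is $\pi(x,z,a,\nu)$. The discount factor is $\beta\in(0,1)$.

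\textit{Information structure.} Fix a period $t$, an aggregate state $z_t$, an initial population state $\mu$, and an integer $N\geq0$. A history $h=(z_t,\ldots,z_{t+k})$ has depth $|h|=k$ and last entry $z_h$. We write $hz$ for $h$ followed by $z$, and $o=(z_t)$ for the initial history. Let $H$ be the finite set of histories of depths $1,\ldots,N$. A \emph{forecast} is a vector
\[
s=(s_h)_{h\in H}\in S:=\PX^H,
\]
and we always set $s_o=\mu$. A given continuation rule assigns to each forecast and each history $h$ of depth $N$ a population state $s^C(h)$, for example $s^C(h)=s_h$. Agents expect $s_{h'}=s^C(h)$ at all longer histories $h'$ that begin with $h$. A forecast thus determines a population state at every history. This family is the information structure $\mathcal{I}(t,N,z_t)$ of \cite{IL}.

\begin{assumption}\label{A1}
(i) $\pi$ is bounded and continuous, and $w$ is continuous. (ii) $X$ is compact. (iii) $\Gamma$ is a continuous correspondence with compact values.
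\end{assumption}

\subsection{The Agents' Optimization Problem}

A \emph{policy} is a family $\sigma$ of Borel maps $\sigma_h:X\to A$, one for each history, with $\sigma_h(x)\in\Gamma(x)$. Let $V_h(x,s)$ be the supremum over policies of the expected discounted payoff from history $h$ and state $x$, when population states follow the forecast $s$. The next proposition is standard dynamic programming and corresponds to Proposition~1 of \cite{IL}. It serves only to define the optimal actions and to confirm that choosing them is optimal. We prove it to keep the paper self-contained.

\begin{proposition}\label{Prop:DP}
Under Assumption~\ref{A1}, each $V_h(\cdot,s)$ is continuous and
\begin{equation}\label{Eq:Bellman}
V_h(x,s)=\max_{a\in\Gamma(x)}\Big\{\pi(x,z_h,a,s_h)+\beta\sum_{z\in Z}P(z_h,z)\int_E V_{hz}\big(w(x,z,a,s_h,\zeta),s\big)\,q(d\zeta)\Big\}.
\end{equation}
Let $G_h(x,s)$ be the set of maximizers. Any policy with $\sigma_h(x)\in G_h(x,s)$ for all $h$ and $x$ attains $V$.
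\end{proposition}

A \emph{continuous selection} is a family of continuous maps $g_h:X\times S\to A$ with $g_h(x,s)\in G_h(x,s)$. Continuity is joint in the state and the forecast. This is the sense in which \cite{IL} use the hypothesis in their proof, and Section~\ref{Sec:congestion} shows that continuity in the state alone is not enough. We impose no separate condition on the continuation rule.

\subsection{N-Bounded Foresight Equilibrium}

\begin{definition}\label{Def}
An $N$-BFE is a forecast $s$, with the information structure it determines, and a policy $\sigma$ that satisfy:
\begin{enumerate}
\item \textbf{Optimality:} $\sigma_h(x)\in G_h(x,s)$ for all $h$ and $x$.
\item \textbf{Consistency:} for all $h$ with $|h|<N$, all $z\in Z$, and all Borel sets $D\subseteq X$,
\begin{equation}\label{Eq:consistency}
s_{hz}(D)=\int_X\int_E 1_D\big(w(x,z,\sigma_h(x),s_h,\zeta)\big)\,q(d\zeta)\,s_h(dx).
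\end{equation}
\end{enumerate}
\end{definition}

The original definition splits consistency in two: the actual population states obey \eqref{Eq:consistency}, and the predicted ones equal them. Using one symbol for both gives Definition~\ref{Def}. We can now state Theorem~1 of \cite{IL}.

\begin{theorem}\label{Thm}
If Assumption~\ref{A1} holds and $G$ has a continuous selection, then an $N$-BFE exists.
\end{theorem}

\section{Examples}\label{Sec:examples}

In both examples $N=1$, the sets $Z$ and $E$ are singletons, $\Gamma(x)=A=X$, and $w=a$, so that agents choose their next state directly. A forecast is a single measure $s$, and the continuation rule is $s^C=s$.

\subsection{A Coordination Model}

Let $X\subset\mathbb{R}^m$ be nonempty, compact and convex, and let $F:X\to X$ be continuous. Write $\bar\nu$ for the mean of $\nu\in\PX$, and let $\pi=-\|x-F(\bar\nu)\|^2$. Assumption~\ref{A1} holds. The unique optimal action is always $F(\bar s)$, which is continuous in $s$. Equation~\eqref{Eq:consistency} reads $s=\delta_{F(\bar s)}$, so in any equilibrium $\bar s=F(\bar s)$.

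Hence Theorem~\ref{Thm} implies Brouwer's theorem in every dimension. In this sense, the one fixed point theorem that our proof quotes cannot be avoided.

\subsection{A Congestion Model}\label{Sec:congestion}

Let $X=\{0,1\}$, $\mu=\delta_0$, and $\pi=-\nu(\{x\})$. Assumption~\ref{A1} holds and every policy is continuous in $x$. Consistency forces $s=\delta_a$, where $a=\sigma_o(0)$. Under this forecast, state $a$ pays $-1$ in each future period and state $1-a$ pays $0$, so the only optimal action is $1-a$. Hence there is no $1$-BFE. Continuity of the selection in the forecast therefore cannot be dropped, even when $X$ is finite.

\section{Conclusion}

With a compact state space, continuous primitives and a continuous optimal policy, the existence of a bounded foresight equilibrium follows from Brouwer's theorem and one passage to the limit. Describing the population through one agent with fixed shocks removes the need to vary the integrating measure. Rounding her state removes the need for an infinite-dimensional fixed point theorem.

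\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{Prop:DP}]
Fix $s$, and consider the Banach space of uniformly bounded families $v=(v_h)$ of continuous functions on $X$, with the supremum norm. Let $(Tv)_h(x)$ be the right side of \eqref{Eq:Bellman} with $v$ in place of $V$. The maximand is continuous in $(x,a)$ by dominated convergence. A continuous function maximized over a continuous correspondence with nonempty compact values has a continuous maximum and a Borel selection of maximizers \citep[Theorems 17.31 and 18.19]{AB}. So $T$ maps the space into itself. It is a $\beta$-contraction, and hence has a fixed point $v$.

Apply $v=Tv$ repeatedly along any policy. This shows that $v_h(x)$ is at least the expected discounted payoff of the first $k$ periods plus a remainder of absolute value at most $\beta^k\|v\|$, with equality if the policy always selects maximizers. Letting $k\to\infty$, no policy earns more than $v$, and each policy that selects maximizers earns $v$. Such a policy exists, so $V=v$.
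\end{proof}

\bigskip

Besides dominated convergence, the proof of the theorem uses two textbook facts. A continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point \citep{Brouwer}. If $X$ is a compact metric space, then $\PX$ is compact and metrizable \citep[Theorem 15.11]{AB}, and therefore so is $S$.

\bigskip

\begin{proof}[Proof of Theorem~\ref{Thm}]
Let $g$ be a continuous selection. The policy $\sigma_h=g_h(\cdot,s)$ satisfies the optimality condition for every $s$, so we only need a forecast for which \eqref{Eq:consistency} holds. For $N=0$ that condition is empty, so let $N\geq1$.

\medskip
\textit{Step 1: Follow one agent.} Take independent random variables $\xi\sim\mu$ and $\zeta_1,\ldots,\zeta_N\sim q$. For $s\in S$, define the agent's states by
\[
\xi_o(s)=\xi,\qquad \xi_{hz}(s)=w\big(\xi_h(s),\,z,\,g_h(\xi_h(s),s),\,s_h,\,\zeta_{|h|+1}\big)\quad\text{for }|h|<N.
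\]
By induction, $\xi_h(s)$ is a continuous function of $(s,\xi,\zeta_1,\ldots,\zeta_{|h|})$. By dominated convergence,
\begin{equation}\label{Eq:cont}
s\mapsto\E f(\xi_h(s))\ \text{ is continuous for every continuous }f:X\to\mathbb{R}.
\end{equation}
Also, $\xi_h(s)$ is independent of $\zeta_{|h|+1}$. So if $\xi_h(s)$ has law $s_h$, as it does for $h=o$, then the law of $\xi_{hz}(s)$ is the right side of \eqref{Eq:consistency}. It thus suffices to find $s$ such that $\xi_h(s)$ has law $s_h$ for every $h\in H$.

\medskip
\textit{Step 2: Round to a grid.} For $n\geq1$, choose a finite set $Y\subseteq X$ such that the open balls of radius $1/n$ around its points cover $X$. For $y\in Y$ let
\[
p_y(x)=\frac{(1/n-d(x,y))^+}{\sum_{y'\in Y}(1/n-d(x,y'))^+}.
\]
These weights are continuous and nonnegative, sum to one, and vanish unless $d(x,y)<1/n$. The forecasts supported on $Y$ form a finite product of simplices. By \eqref{Eq:cont}, the map
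\[
s\mapsto\Big(\sum_{y\in Y}\E\,p_y(\xi_h(s))\,\delta_y\Big)_{h\in H}
\]
sends this product continuously into itself, so Brouwer's theorem gives a fixed point $s^n$. For every $h\in H$ and every $1$-Lipschitz $f:X\to\mathbb{R}$,
\begin{equation}\label{Eq:error}
\Big|\int f\,ds^n_h-\E f(\xi_h(s^n))\Big|
=\Big|\E\sum_{y\in Y}p_y(\xi_h(s^n))\,\big[f(y)-f(\xi_h(s^n))\big]\Big|\leq\frac1n .
\end{equation}

\medskip
\textit{Step 3: Refine the grid.} Since $S$ is compact, a subsequence of $s^n$ converges to some $s$. By \eqref{Eq:cont} and \eqref{Eq:error}, $\int f\,ds_h=\E f(\xi_h(s))$ for every $h\in H$ and every Lipschitz $f$. Lipschitz functions determine a measure, because $(1-k\,d(\cdot,C))^+\downarrow1_C$ as $k\to\infty$ for each nonempty closed set $C$. Hence $\xi_h(s)$ has law $s_h$ for every $h\in H$.
\end{proof}

\begin{remark}
Step 1 says that the map sending $s$ to the laws of the $\xi_h(s)$ is a continuous map of the compact convex set $S$ into itself, and that its fixed points are equilibria. If one quotes the Schauder--Tychonoff theorem, as the original proof does, the argument ends there. Steps 2 and 3 supply the fixed point directly.
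\end{remark}

\end{document}
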